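# Nearly Popular Matchings under Arbitrary Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matchings with one-sided preferences under an arbitrary matroid, given by an independence oracle. For every fixed $k$, we give a polynomial-time algorithm that finds a matching losing no election by more than $k$ votes, whenever one exists. Popular matchings are the case $k=0$. Applicants may have partial orders and positive integer voting weights. The weights are written in unary in general, and may be written in binary if all applicants have last resorts. With unit weights, weak orders and last resorts, the running time on $m$ edges is $m^{k+O(1)}$. Under the Strong Exponential Time Hypothesis, this exponent is optimal up to an additive constant.

## 1 Introduction

Suppose that applicants with preferences are to be assigned to posts. A matching is popular, in the sense of Gärdenfors [4], if no other matching defeats it in a vote among the applicants. Abraham, Irving, Kavitha and Mehlhorn [1] showed how to find such a matching when one exists. Kamiyama gave polynomial-time algorithms under matroid constraints on the posts, first for strict preferences [7] and then for ties [8]. Kavitha, Makino, Schlotter and Yokoi [11] solved the popular common base problem, which allows any matroid and partial orders, and needs no last resorts. Csáji, Király, Takazawa and Yokoi [2] reduced a maximum-utility variant to that problem. Most recently, Iwamasa, Kobayashi, Mahara and Takazawa [6] handled weighted applicants with strict preferences and last resorts.

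When no popular matching exists, it is natural to minimize the *unpopularity margin*, the largest number of votes by which the matching loses. McCutchen [12] proved this NP-hard. For assignments without matroid constraints, Kavitha, Király, Matuschke, Schlotter and Schmidt-Kraepelin [10] decide in polynomial time whether margin at most $k$ is attainable, for each fixed $k$. Minimizing the margin is tractable for branchings with weak orders [9] and NP-hard for arborescences [11].

We extend the theorem of [7] from margin zero to every fixed margin $k$, for every matroid (Theorem 10).

- With partial orders and positive integer weights at most $\omega$, the running time is polynomial in $\omega$ and the number $m$ of edges. For $k=0$ and $\omega=1$, this gives the main theorem of [11].
- If the applicants have last resorts, the running time is polynomial in $m$ and $\log\omega$. For $k=0$, this includes the tractability result of [6] for rational weights.
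- With last resorts, unit weights and weak orders, the running time is $m^{k+O(1)}$. We can also minimize a linear cost among the matchings of least margin, as was known for margin zero [11].

The exponents in the first two cases are $k^{O(k^2)}$, and we do not claim that they are optimal. For the third case we prove a conditional lower bound of $m^{k-\varepsilon}$ (Theorem 11).

Dual certificates, admissible edges and their monotone adjustment come from [10, 11]. Guessing the applicants responsible for the margin comes from [10]. Under a matroid constraint, however, part of the margin can arise because the matching fails to span a set in the certificate. Combining two solutions may then destroy independence. Our main tool (Lemmas 5 and 6) shows that protecting a bounded number of applicants is enough to repair such a combination. It uses only the submodularity of the rank function.

Section 2 sets up the problem. Section 3 characterizes the least margin, Section 4 gives the algorithm, and Section 5 proves the lower bound.

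## 2 Preliminaries

We write $\mathbb Z_+$ for the non-negative integers, $\chi_D$ for the characteristic vector of $D$, and $q(X):=\sum_{e\in X}q(e)$. We repeatedly use the fact that the minimizers of a submodular function are closed under union and intersection.

### 2.1 Problem formulation

An instance has a set $A$ of $n$ applicants and a set $E$ of $m$ edges, partitioned into nonempty sets $E(a)$ for $a\in A$. Applicant $a$ *owns* the edges of $E(a)$, and $o(X)$ denotes the set of owners of $X\subseteq E$. A matroid $\mathcal M$ on $E$ is given by an independence oracle, each call to which counts as one step. A *matching* is an independent set $M$ with exactly one edge $M(a)$ in each $E(a)$. We assume that a matching exists.

Each applicant $a$ has a positive integer weight $w(a)$ and an asymmetric relation $\succ_a$ on $E(a)$, such as a strict partial order. Put $\omega:=\max_a w(a)$. For $e,f\in E(a)$, let $v(f,e)$ be $w(a)$ if $f\succ_a e$, be $-w(a)$ if $e\succ_a f$, and be $0$ otherwise. The *margin* of a matching $M$ is

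$$\mu(M):=\max_N\sum_{a\in A}v(N(a),M(a)),$$

where $N$ ranges over all matchings. Thus $M$ is popular exactly when $\mu(M)=0$. Let $\mu^*$ be the least margin of a matching. The *$k$-margin problem* is to decide whether $\mu^*\le k$ and, if so, to find a matching of margin $\mu^*$.

An instance *has last resorts* if each $E(a)$ contains a coloop $z(a)$ of $\mathcal M$ such that $e\succ_a z(a)$ for all other $e\in E(a)$. It is *standard* if, in addition, all weights are $1$ and all preferences are weak orders (rankings with ties).

### 2.2 Examples

The instances of [7] are standard. There the preferences are strict, and $\mathcal M$ is the direct sum of the matroids of the posts. Capacities and laminar capacities are special cases.

The weighted popular common independent set problem [6] is obtained by giving each applicant a last resort, which represents being unassigned.

If $\mathcal M$ has rank $n$, our matchings are the common bases of [11]. These include assignments and arborescences.

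### 2.3 Matroids

Let $r$ be the rank function of $\mathcal M$, and write $r(X\mid F):=r(X\cup F)-r(F)$. We use the same notation for other rank functions. Contracted elements are kept as loops, and "modulo $F$" means "after contracting $F$".

Given disjoint sets $\Gamma(a)$, put $\Gamma(U):=\bigcup_{a\in U}\Gamma(a)$. A *transversal* $T$ of $U$ consists of one element $T(a)\in\Gamma(a)$ for each $a\in U$. We need the following classical results (see [15]).

- **Rado's theorem** [14]. A set $U$ has an independent transversal if and only if $r(\Gamma(W))\ge|W|$ for all $W\subseteq U$.
- **Weight splitting** [3]. For two matroids with independent sets $\mathcal I_1,\mathcal I_2$ and an integer vector $y$, there are integer vectors $y_1,y_2$ with $y=y_1+y_2$ and
$$\max_{I\in\mathcal I_1\cap\mathcal I_2}y(I)=\max_{I\in\mathcal I_1}y_1(I)+\max_{I\in\mathcal I_2}y_2(I).$$
- **Matroid intersection.** A largest common independent set, and a minimum-weight common independent set of a given size, can be found in polynomial time.

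For $q\in\mathbb Z_+^E$, define

$$S_t(q):=\{e\mid q(e)\ge t\},\qquad L_t(q):=\{e\mid q(e)=t\},\qquad R(q):=\sum_{t\ge1}r(S_t(q)).$$

Let $\mathcal M_q$ be the direct sum, over $t\ge0$, of the restrictions of $\mathcal M/S_{t+1}(q)$ to the *levels* $L_t(q)$. Its rank and closure are denoted by $r_q$ and $\mathrm{cl}_q$.

**Lemma 1.** *Let $q\in\mathbb Z_+^E$.*

1. *$R(q)$ is the maximum $q$-weight of an independent set of $\mathcal M$. Every base $B$ of $\mathcal M_q$ is a base of $\mathcal M$ with $q(B)=R(q)$, and $B\cap S_t(q)$ spans $S_t(q)$ for every $t$.*
2. *$R(q+\chi_D)=R(q)+r_q(D)$ for every $D\subseteq E$.*
3. *Let $M$ be independent and $\sigma_t:=r(S_t(q))-|M\cap S_t(q)|$. Then $\sum_{t\ge1}\sigma_t=R(q)-q(M)$, and some set $X$ of at most this many edges satisfies $S_1(q)\subseteq\mathrm{cl}_q(M\cup X)$.*

*Proof.* Statement 1 is the correctness of the greedy algorithm. Statement 2 follows from $S_t(q+\chi_D)=S_t(q)\cup(D\cap L_{t-1}(q))$. The identity in statement 3 is immediate. Finally,
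$$r_q(M\cap L_t(q))\ge|M\cap S_t(q)|-r(S_{t+1}(q))=r_q(L_t(q))-\sigma_t,$$
so $\sigma_t$ further edges suffice to span level $t$. □

## 3 Characterization

For $q\in\mathbb Z_+^E$ and $e\in E(a)$, define

$$c_q(e):=\max_{f\in E(a)}\bigl(v(f,e)-q(f)\bigr),\qquad \lambda_q(e):=c_q(e)+q(e).$$

The value $c_q(e)$ is non-increasing in $q$, and $\lambda_q(e)\ge0$. We call $e$ *$q$-admissible* if $\lambda_q(e)=0$. For a matching $M$, put

$$\mathrm{gap}(M,q):=R(q)+c_q(M)=\bigl(R(q)-q(M)\bigr)+\lambda_q(M).$$

If the instance has last resorts, let $u\in\mathbb Z_+^E$ be $0$ on the last resorts and $2\omega$ elsewhere. Otherwise, let $u$ be $(n+1)\omega$ everywhere. A *price vector* is an integer vector $q$ with $0\le q\le u$. A pair $(M,q)$ of a matching and a price vector is *extremal* if it minimizes $\mathrm{gap}(M,q)$ and, subject to this, maximizes $q(E)$.

A *signature* of size $|K|$ is a pair $(K,A^\circ)$ with $K\subseteq E$ and $A^\circ\subseteq o(K)$. Relative to a signature, we use three notions.

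- A *$q$-selection* is a set of $q$-admissible edges in $S_1(q)$ whose owners are distinct and lie outside $A^\circ$.
- A price vector $q$ is *supported* if $S_1(q)\subseteq\mathrm{cl}_q(B\cup K)$ for some $q$-selection $B$.
- The signature *determines* $q$ if $q$ is supported and every supported price vector that agrees with $q$ on $K$ is at most $q$.

This section proves the following theorem.

**Theorem 2.** *Let $h(k):=2k+(k+1)^{(k+1)^2}$.*

1. *Every extremal pair $(M,q)$ has $\mathrm{gap}(M,q)=\mu^*$. If $\mu^*\le k$, then a signature of size at most $h(k)$ determines $q$.*
2. *In a standard instance, every matching $M$ with $\mu(M)\le k$ has $\mathrm{gap}(M,q)=\mu(M)$ for some price vector $q$ determined by a signature of size at most $k$.*

We begin with a form of the duality used in [10, 11].

**Lemma 3.** *For every matching $M$ and every $q\in\mathbb Z_+^E$, we have $\mu(M)\le\mathrm{gap}(M,q)$. For each $M$, equality holds for some price vector $q$.*

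*Proof.* Every matching $N$ satisfies $\sum_av(N(a),M(a))\le c_q(M)+q(N)\le\mathrm{gap}(M,q)$.

For equality, let $C:=\omega$ if there are last resorts, and $C:=n\omega$ otherwise. Put $y(f):=v(f,M(a))+C$ for $f\in E(a)$. Consider the common independent sets of $\mathcal M$ and the partition matroid with classes $E(a)$. Their maximum weight is attained by a matching. Indeed, with last resorts, $y\ge0$ and every such set extends to a matching. Without them, a set of fewer than $n$ edges has weight at most $(n^2-1)\omega<y(M)$. The maximum is therefore $nC+\mu(M)$.

Take a weight splitting in which $y_2$ belongs to $\mathcal M$, and put $q:=\min\{\max\{y_2,0\},C+\omega\}$. Then $R(q)$ is at most the maximum $y_2$-weight of an independent set, and $y-q\le\max\{y_1,0\}$. Hence
$$\mathrm{gap}(M,q)+nC=R(q)+\sum_a\max_{f\in E(a)}\bigl(y(f)-q(f)\bigr)\le nC+\mu(M).$$
If there are last resorts, we also lower each $q(z(a))$ to zero. This decreases $R(q)$ by the old value of $q(z(a))$ and increases $c_q(M)$ by at most that amount. □

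**Lemma 4.** *Let $q,q'\in\mathbb Z_+^E$, and let $D$ be the set of edges on which $q'-q$ attains its maximum.*

1. *For every $Z\subseteq E$, we have $D\cap\mathrm{cl}_{q'}(Z)\subseteq\mathrm{cl}_q(Z\cap D)$.*
2. *If $f\in D\cap E(a)$ is $q'$-admissible, then $f$ is admissible for both $q$ and $q+\chi_D$, and every $q$-admissible edge of $E(a)$ lies in $D$.*

*Proof.* Let $\delta$ be the maximum.

**1.** Let $e\in D\cap\mathrm{cl}_{q'}(Z)$ and $t:=q(e)$. In $\mathcal M$, the edge $e$ is spanned by $S_{t+\delta+1}(q')\cup(Z\cap L_{t+\delta}(q'))$. Every edge $g$ of this set has $q(g)\ge t$, with equality only if $g\in Z\cap D$. Thus $e\in\mathrm{cl}_q(Z\cap D)$.

**2.** For every $g\in E(a)$, the $q'$-admissibility of $f$ gives
$$v(g,f)+q(f)-q(g)\le q'(g)-q(g)-\delta\le\chi_D(g)-1.$$
This proves both admissibility claims. If $g$ is $q$-admissible, the left side is non-negative, since $v(g,f)=-v(f,g)$. Hence $g\in D$. □

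The next lemma concerns independent transversals only. Let $\mathcal N$ be a matroid with rank function $\rho$. Let $A'$ be a finite set, partitioned into possibly empty sets $A_1,\dots,A_\ell$. We are given disjoint sets $\Gamma(a)$ for $a\in A'$ and sets $F_1\subseteq\dots\subseteq F_\ell$, all in the ground set of $\mathcal N$. Elements of $\Gamma(a)$ are owned by $a$. We assume the following.

**(L1)** $\Gamma(A_i)\subseteq F_j$ whenever $i<j$.

**(L2)** There is a transversal $M$ of $A'$ such that each $M(A_i)$ is independent modulo $F_i$.

A transversal $T$ of a set $U\subseteq A'$ is a *prescription* if, for every $i$, the set $T(U\cap A_i)$ is a base of $\Gamma(U\cap A_i)$ modulo $F_i$. It *avoids* $J$ if $U\cap J=\emptyset$. A set $Y$ is *$T$-linked* if some transversal $N\supseteq T$ of $A'$, called a *witness*, satisfies $\rho(N\cup Y)=|A'|+|Y|$. *Linked* means $\emptyset$-linked. Subsets of $T$-linked sets are $T$-linked.

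Put $\Gamma_T(a):=\{T(a)\}$ for $a\in U$, and $\Gamma_T(a):=\Gamma(a)$ otherwise. By Rado's theorem, $Y$ is $T$-linked if and only if

$$\rho(\Gamma_T(W)\cup Y)\ge|W|+|Y|\quad\text{for all }W\subseteq A'.\tag{1}$$

**Lemma 5.** *Let $s\in\mathbb Z_+$, and let $Y$ be a linked set with $\rho(\Gamma(A')\cup Y)\le|A'|+s$. There is $J\subseteq A'$ with $|J|<(s+1)^{(s+1)\ell}$ such that $Y$ is $T$-linked for every prescription $T$ avoiding $J$.*

*Proof.* We use induction on $\ell$. Put $F:=F_\ell$ and $G:=(s+1)^{(s+1)(\ell-1)}$. For a prescription $T$, let $T^-$ be its part owned outside $A_\ell$.

Every linked set $I\subseteq\Gamma(A')\cup Y$ has $|I|\le s$. Moreover, there is a set $J^-(I)$ of size less than $G$ such that $I$ is $T^-$-linked whenever $T$ avoids $J^-(I)$. For $\ell=1$, take the empty set. For $\ell>1$, merge $A_\ell$ into $A_{\ell-1}$ and discard $F_\ell$. Conditions (L1) and (L2) persist and $T^-$ is a prescription, so the induction hypothesis applies.

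The function $\rho(\Gamma(C)\mid F)-|C|$ on subsets of $A_\ell$ is submodular, and it is non-negative by (L2). Its zeros therefore form a family $\mathcal L$ closed under union and intersection. If $T$ is a prescription on $U$, then $U\cap A_\ell\in\mathcal L$.

For a linked set $I$, let $V(I)$ be the largest set $V\subseteq A'$ with $\rho(\Gamma(V)\cup I)=|V|+|I|$. It exists by (1) and submodularity. Let $Z(I)$ be the closure of $\Gamma(V(I))\cup I$. If $I$ is a maximal linked subset of $\Gamma(C)$, then

$$\Gamma(C)\subseteq Z(I)\quad\text{and}\quad C\subseteq V(I).\tag{2}$$

Indeed, for $e\in\Gamma(C)\setminus I$, a set $W$ violating (1) for $I\cup\{e\}$ satisfies (1) with equality for $I$, and $\Gamma(W)\cup I$ spans $e$. This gives the first inclusion. If some $a\in C$ were outside $V(I)$, then $V(I)\cup\{a\}$ would violate (1) for $I$.

**Claim.** *For every $C\in\mathcal L$, there is a maximal linked subset $I$ of $\Gamma(C)$ that is $T$-linked for every prescription $T$ avoiding $o(I)\cup J^-(I)$.*

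Take a chain $\emptyset=C_0\subset\dots\subset C_b=C$ that cannot be refined in $\mathcal L$. Put $I_0:=\emptyset$, and extend each $I_{i-1}$ to a maximal linked subset $I_i$ of $\Gamma(C_i)$. By the maximality of $I_{i-1}$, the owners of $I_i\setminus I_{i-1}$ lie in $C_i\setminus C_{i-1}$. Let $I:=I_b$, and let $T$ be a prescription on $U$ avoiding $o(I)\cup J^-(I)$. We show by induction that each $I_i$ is $T$-linked.

Put $N_0:=T\cup M(A'\setminus U)$. The sets $T(U\cap A_j)$ and $M(U\cap A_j)$ are bases of the same set modulo $F_j$. Thus each $N_0(A_j)$ is independent modulo $F_j$. By (L1), $N_0$ is a witness for $I_0$.

Now suppose that $I_i\ne I_{i-1}$. Then $C_i\setminus C_{i-1}\not\subseteq U$. Since $C_{i-1}\cup(U\cap C_i)\in\mathcal L$ and the chain cannot be refined, $U\cap C_i\subseteq C_{i-1}$.

Let $N\supseteq T$ be a witness for $I_{i-1}$. Since $I$ is $T^-$-linked, there is also a witness $N'\supseteq T^-$ for $I_i$. Put $V:=V(I_{i-1})$. Both $N(V)\cup I_{i-1}$ and $N'(V)\cup I_{i-1}$ are bases of $Z(I_{i-1})$. Hence
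$$N'':=N(V)\cup N'(A'\setminus V)$$
satisfies $\rho(N''\cup I_i)=|A'|+|I_i|$. As $C_{i-1}\subseteq V$ by (2), $N''$ can disagree with $T$ only on $A_\ell\setminus C_i$.

Replace that part of $N''$ by $N_0(A_\ell\setminus C_i)$. Since $N_0(C_i)$ spans $\Gamma(C_i)$ modulo $F$, the new part is independent modulo $F\cup\Gamma(C_i)$. This set contains $I_i$ and the retained part of $N''$. We obtain a witness for $I_i$ containing $T$, which proves the claim.

*Construction of $J$.* For $Q\subseteq A_\ell$, define
$$\beta(Q):=\rho(\Gamma(Q)\cup Y\mid F)-|Q|.$$
This function is submodular and non-negative, and $\beta(\emptyset)\le s$. For $O\subseteq A_\ell$, let $Q_O$ be its smallest minimizer among the subsets of $A_\ell\setminus O$. Adding a member of $Q_O$ to $O$ strictly increases the minimum. Let $C_O$ be the largest member of $\mathcal L$ contained in $Q_O$, and let $I_O$ be given by the claim for $C_O$.

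Generate a family $\mathcal O$ from $\emptyset$ by repeatedly passing from $O$ to $O\cup\{a\}$, for each $a\in o(I_O)$. There are at most $s$ choices at each step. There are at most $s$ successive steps, because the minimum of $\beta$ stays in $[0,s]$. Hence $|\mathcal O|\le(s+1)^s$. Define
$$J:=J^-(Y)\cup\bigcup_{O\in\mathcal O}\bigl(o(I_O)\cup J^-(I_O)\bigr).$$
Since $s+G-1\le sG$, we have $|J|<G+(s+1)^s\,sG\le(s+1)^{s+1}G$, as required.

*Correctness of $J$.* Suppose that a prescription $T$ on $U$ avoids $J$, but $Y$ is not $T$-linked. Let $W$ be the largest minimizer of $\rho(\Gamma_T(W)\cup Y)-|W|$, and let $Z$ be the closure of $\Gamma_T(W)\cup Y$. Then $\rho(Z)<|W|+|Y|$ by (1). Also $U\subseteq W$, because $\Gamma_T(a)$ is a singleton for $a\in U$.

Choose $O$ maximal among the members of $\mathcal O$ disjoint from $W$. Write $Q,C,I$ for $Q_O,C_O,I_O$. Maximality gives $o(I)\subseteq W$. Since $T$ avoids $o(I)$, we get $I\subseteq\Gamma_T(W)$.

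Put $V:=V(I)$. By the claim, $I$ is $T$-linked. Submodularity and (1) give
$$\rho(\Gamma_T(W\cup V)\cup Y)-\rho(Z)\le\rho(\Gamma_T(V)\cup I)-\rho(\Gamma_T(W\cap V)\cup I)\le|V\setminus W|.$$
Thus $V\subseteq W$. By (1) again, $\Gamma_T(V)\cup I$ spans $Z(I)$. So $\Gamma(C)\subseteq Z$ by (2).

Next, $U\cap A_\ell$ belongs to $\mathcal L$ and is disjoint from $O$. By submodularity,
$$\rho(\Gamma(Q\cap U)\mid F)-|Q\cap U|\le\beta(Q)-\beta(Q\cup(U\cap A_\ell))\le0.$$
Hence $Q\cap U\subseteq C$, and so $\Gamma(Q\cap U)\subseteq Z$.

Finally, put $H:=(W\cap A_\ell)\setminus Q$ and $Z':=\Gamma_{T^-}(W\setminus H)\cup Y$. The last inclusion gives $Z'\subseteq Z$. Moreover, $Z'\subseteq F\cup\Gamma(Q)\cup Y$. Since $T\subseteq Z$ is a prescription, $Z\cup F$ spans $\Gamma(H)$. Therefore
$$\rho(Z)-\rho(Z')\ge\rho(\Gamma(H)\mid F\cup\Gamma(Q)\cup Y)=\beta(Q\cup H)-\beta(Q)+|H|\ge|H|,$$
where the last step uses $H\cap O=\emptyset$. It follows that $\rho(Z')<|W\setminus H|+|Y|$. So $Y$ is not $T^-$-linked, although $T$ avoids $J^-(Y)$. This is a contradiction. □

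We next derive a weighted version.

**Lemma 6.** *Let $M$ be a matching, $q\in\mathbb Z_+^E$, and $\sigma\ge R(q)-q(M)$ an integer. Let $M(a)\in\Gamma(a)\subseteq E(a)$ for all $a$. There is $J\subseteq A$ with $|J|\le\sigma+(\sigma+1)^{(\sigma+1)^2}$ and the following property. If a transversal $T$ of $U\subseteq A\setminus J$ is a base of $\Gamma(U)$ in $\mathcal M_q$, then some matching $N$ satisfies $T\subseteq N\subseteq\Gamma(A)$ and $q(N)\ge q(M)$.*

*Proof.* We may assume that $r(E)=|A|$. To arrange this, choose edges that extend $M$ to a base. For each of them, create a parallel copy with the same $q$-value, give it to a new applicant as her only edge, and add it to $M$. This does not increase $R(q)-q(M)$, and the conclusion for the enlarged instance implies the original one.

*A dual solution.* We use the usual primal-dual argument for weighted matroid intersection. For $d\in\mathbb Z_+^E$, let $\pi(a)$ be the minimum of $d$ on $\Gamma(a)$, and let $\Gamma^d(a)$ be the set of edges attaining it. Put
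$$\Psi(d):=R(q+d)-\sum_a\pi(a).$$
Then $\Psi(d)\ge q(M)$ for all $d$, and $\Psi(0)\le q(M)+\sigma$.

Start with $d=0$. If $\Gamma^d$ has no transversal of $A$ independent in $\mathcal M_{q+d}$, Rado's theorem gives $W$ with $r_{q+d}(\Gamma^d(W))<|W|$. Increasing $d$ by one on $\Gamma^d(W)$ then decreases $\Psi$, by Lemma 1(2). After at most $\sigma$ updates, such a transversal exists, and $0\le d\le\sigma$.

Put $p:=q+d$. By Lemma 1(1), every transversal $N\subseteq\Gamma^d(A)$ of $A$ that is independent in $\mathcal M_p$ is a matching with $q(N)=\Psi(d)\ge q(M)$. We replace $M$ by one of these.

*The set $Y$.* For each $t\ge0$, scan $M\setminus S_{t+1}(q)$ in non-increasing order of $p$, greedily keeping a set independent modulo $S_{t+1}(q)$. Exactly $r(S_{t+1}(q))-|M\cap S_{t+1}(q)|$ edges are rejected. Let $Y$ consist of the edges rejected in any of these scans. By Lemma 1(3), $|Y|\le\sigma$. Put
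$$G_{t,i}:=S_{t+1}(q)\cup S_{t+i+1}(p).$$
Since $M\cap S_{t+i+1}(p)$ spans $S_{t+i+1}(p)$,

$$\{e\in M\setminus Y\mid q(e)=t,\ d(e)=i\}\ \text{ is independent in }\mathcal M/G_{t,i}.\tag{3}$$

*Applying Lemma 5.* Let $\mathcal N$ be the direct sum, over $0\le j\le\max p$, of copies of $\mathcal M/S_{j+1}(p)$ on $E\times\{j\}$. Identify $e$ with $(e,p(e))$, so that $\mathcal N$ restricted to $E$ is $\mathcal M_p$. Put $A':=A\setminus o(Y)$, and for $0\le i\le\sigma$ put
$$A_i:=\{a\in A'\mid\pi(a)=i\},\qquad F_i:=\{(e,j)\mid q(e)>j-i\}.$$
The sets $\Gamma^d(a)$ satisfy (L1). On the edges with $d(e)=i$, the matroid $\mathcal N/F_i$ is the direct sum over $t$ of $\mathcal M/G_{t,i}$ restricted to those with $q(e)=t$. So (3) gives (L2).

The set $Y$ is linked, with witness $M\setminus Y$, and $E$ has rank $|A|\le|A'|+\sigma$ in $\mathcal N$. Apply Lemma 5 with $s=\sigma$ and $\sigma+1$ parts, and let $J$ be the resulting set together with $o(Y)$. It remains to show that every $T$ as in the statement is a prescription for $\Gamma^d$. A witness containing $T$, together with $Y$, is then the desired matching.

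*$T$ is a prescription.* Write $D_i:=S_i(d)$, $U_i:=U\cap A_i$ and $U_{\ge i}:=\bigcup_{j\ge i}U_j$. We have
$$G_{t,i}\supseteq S_{t+1}(q)\cup(L_t(q)\cap D_{i+1}).$$
Hence, among the edges with $d(e)=i$, independence in $\mathcal N/F_i$ implies independence in $\mathcal M_q/D_{i+1}$, and spanning in the latter implies spanning in the former.

In particular, each $M(U_i)$ is independent in $\mathcal M_q/D_{i+1}$. Thus $M(U\setminus U_{\ge i})$ is independent in $\mathcal M_q/D_i$. Since $r_q(\Gamma(U))=|U|$, it follows that
$$r_q(\Gamma(U)\cap D_i)\le|U_{\ge i}|.$$
The independent subset $T(U_{\ge i})$ is therefore a base of $\Gamma(U)\cap D_i$ in $\mathcal M_q$, and no other edge of $T$ lies in $D_i$. As this holds for every $i$, we get $T\subseteq\Gamma^d(U)$.

Furthermore, $T(U_i)$ spans $\Gamma^d(U_i)$ in $\mathcal M_q/D_{i+1}$, and hence in $\mathcal N/F_i$. It is a base there, because $M(U_i)$ is independent and has the same size. □

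*Proof of Theorem 2.* The first assertion of statement 1 follows from Lemma 3. For statement 2, choose a price vector $q$ with $\mathrm{gap}(M,q)=\mu(M)$ that maximizes $q(E)$. We now treat both statements together.

Let $A^\circ:=\{a\mid\lambda_q(M(a))>0\}$, and take $X$ from Lemma 1(3). Then $|A^\circ|+|X|\le\mathrm{gap}(M,q)\le k$. Let $\Gamma(a):=\{M(a)\}$ for $a\in A^\circ$, and let $\Gamma(a)$ be the set of $q$-admissible edges of $E(a)$ otherwise. For statement 1, take $J$ from Lemma 6 with $\sigma=k$. For statement 2, put $J:=\emptyset$. Define
$$K:=X\cup M(A^\circ\cup J).$$
The signature $(K,A^\circ)$ has the required size, and the selection $M(A\setminus A^\circ)\cap S_1(q)$ shows that $q$ is supported.

Suppose that a price vector $q'\not\le q$ agrees with $q$ on $K$ and is supported by a selection $B$. Let $D$ be the set on which $q'-q$ is maximum. Then $D$ is nonempty, $D\cap K=\emptyset$, and $D\subseteq S_1(q')$. Also, $q^+:=q+\chi_D$ is a price vector.

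By Lemma 4(1), $B\cap D$ contains a base $T$ of $D$ in $\mathcal M_q$. Put $U:=o(T)$. Lemma 4(2) gives $T\subseteq\Gamma(U)\subseteq D$. In particular $M(U)\subseteq D$, so $U\cap J=\emptyset$. By Lemmas 1(2) and 4(2),

$$R(q^+)=R(q)+|U|,\qquad c_{q^+}(f)=c_q(f)-1\quad(f\in T).\tag{4}$$

**1.** Lemma 6 gives a matching $N$ with $T\subseteq N\subseteq\Gamma(A)$ and $q(N)\ge q(M)$. Since $\lambda_q(N)=\lambda_q(M)$, equation (4) and $c_{q^+}\le c_q$ yield
$$\mathrm{gap}(N,q^+)\le\mathrm{gap}(N,q)\le\mathrm{gap}(M,q).$$
This contradicts extremality.

**2.** Each $f\in T$ is $q^+$-admissible. Comparing it with its owner's last resort gives $q^+(f)\le1$, so $T\subseteq L_0(q)$.

Let $a\in U$ and $e:=M(a)$. If $q(e)>0$, then $e\in\mathrm{cl}_q(T)$ is a loop of $\mathcal M_q$. Raising $q(e)$ by one would then not increase the gap, contrary to the choice of $q$. Hence $e$ and $T(a)$ are both $q$-admissible with price zero, so $a$ is indifferent between them.

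As $\succ_a$ is a weak order, $v(g,e)=v(g,T(a))$ for all $g\in E(a)$. Thus the second equality in (4) also holds on $M(U)$. It follows that $\mathrm{gap}(M,q^+)\le\mathrm{gap}(M,q)$, again contrary to the choice of $q$. □

## 4 Algorithm

Fix a signature $(K,A^\circ)$ and a price vector $p$. A $p$-selection $B$ is *best* if it maximizes $r_p(B\cup K)$. We can find one by intersecting $\mathcal M_p/K$ with the partition matroid on the eligible edges.

**Lemma 7.** *Let $q$ be supported, let $p\ge q$ be a price vector, and let $B$ be a best $p$-selection. Every $e\in S_1(p)\setminus\mathrm{cl}_p(B\cup K)$ satisfies $p(e)>q(e)$.*

*Proof.* Suppose that $p(e)=q(e)$. Then $q-p$ attains its maximum on $D:=\{f\mid p(f)=q(f)\}$. Let $B'$ be a selection supporting $q$, and put $B_1:=B'\cap D$.

Apply Lemma 4 with $(p,q)$ in place of $(q,q')$. It shows that $B_1$ is a $p$-selection and that $D\cap S_1(p)\subseteq\mathrm{cl}_p(B_1\cup K)$. It also shows that the edges of $B$ owned by $o(B_1)$ lie in $D$.

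Replace these edges by $B_1$. The resulting selection, together with $K$, spans both $B$ and $e$ in $\mathcal M_p$. This contradicts the choice of $B$. □

Let $h:=k$ for standard instances, and $h:=h(k)$ otherwise.

**Algorithm** `Margin`

**Step 1.** Set $\mathcal P:=\emptyset$. For every signature $(K,A^\circ)$ of size at most $h$, and every $\kappa\in\mathbb Z_+^K$ with $\kappa\le u$ on $K$, do the following.

- **(1-a)** Set $p:=\kappa$ on $K$ and $p:=u$ elsewhere.
- **(1-b)** Find a best $p$-selection $B$.
- **(1-c)** If some $e\in S_1(p)$ lies outside $\mathrm{cl}_p(B\cup K)$, decrease $p(e)$ by one and return to (1-b). Otherwise, add $p$ to $\mathcal P$.

**Step 2.** For each $p\in\mathcal P$, find a matching $M_p$ minimizing $c_p(M_p)$.

**Step 3.** Choose $p\in\mathcal P$ minimizing $\mathrm{gap}(M_p,p)$. Output $M_p$ if this value is at most $k$, and **null** otherwise.

**End of Algorithm**

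Step 1 can be slow when the weights are large. The next two lemmas replace it for instances with last resorts.

**Lemma 8.** *Suppose that the instance has last resorts, $\mu^*\le k$, and $(M,q)$ is extremal. If $1\le t<2\omega$ and $L_t(q)\ne\emptyset$, then $0\le t-x\le2k$ for some*
$$x\in\{0\}\cup\{w(a)\mid a\in A\}\cup\{q(f)-w(a)\mid a\in A,\ q(f)>t\}.$$

*Proof.* Define $\sigma_\tau$ as in Lemma 1(3). Call an integer $\tau\ge1$ *crossed* if $\sigma_\tau>0$, or if some $a$ and $f\in E(a)$ satisfy
$$v(f,M(a))\ge0\quad\text{and}\quad q(f)<\tau\le q(M(a)).$$
Applicant $a$ accounts for at most $\lambda_q(M(a))$ integers of the second kind. So at most $\mathrm{gap}(M,q)\le k$ integers are crossed.

If $t\le k$, take $x=0$. Otherwise choose an uncrossed $\tau\in[t-k,t]$, and let $D:=S_\tau(q)\setminus S_{t+1}(q)$. Passing to the price vector $q+\chi_D$ changes $R(q)-q(M)$ by $\sigma_\tau-\sigma_{t+1}\le0$. By extremality, it must increase $\lambda_q(M)$. Hence there are $e=M(a)\in D$ and $f\in E(a)\setminus D$ with
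$$\lambda_q(e)=v(f,e)+q(e)-q(f).$$
Put $x:=q(f)-v(f,e)$. Then $t-x=t-q(e)+\lambda_q(e)\in[0,2k]$.

If $v(f,e)<0$, comparison with $z(a)$ gives $q(f)=0$, so $x=w(a)$. Otherwise $q(f)>t$, because $\tau$ is uncrossed and $f\notin D$. Then $\lambda_q(e)\ge0$ forces $v(f,e)=w(a)$, so $x=q(f)-w(a)$. □

**Lemma 9.** *Fix $k$, and suppose that the instance has last resorts. In time polynomial in $m$ and $\log\omega$, we can compute a set of price vectors that, if $\mu^*\le k$, contains the price vector of an extremal pair.*

*Proof.* Let $p$ be a price vector. An edge $e\in E(a)$ of price $t\ge1$ is $p$-admissible exactly when $t\le w(a)$ and
$$p(f)\ge t+v(f,e)\quad\text{for all }f\in E(a)\text{ with }v(f,e)\ge0.$$
Two admissible edges $e,f$ of one applicant satisfy $p(e)-p(f)=v(e,f)$, so they cannot have different positive prices. Consequently, being a best selection and being supported can be checked separately on each level $t\ge1$. The check on level $t$ depends only on the signature, the set $S_t(p)$ and its prices.

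Put $P:=1+(2k+1)(1+n+mn)$. Enumerate the signatures of size at most $h(k)$, together with a label in $\{0,\dots,P\}$ for each edge of $K$. For each choice, we *settle* edges in phases $1,2,\dots$, starting with the threshold $t=2\omega$. Phase $j$ proceeds as follows.

1. Settled edges keep their prices. Give price $t$ to each unsettled edge, other than a last resort, that is outside $K$ or has label $j$. Give price zero to the remaining edges. Call this vector $p$.
2. Compute a best $p$-selection $B$. If an edge of price $t$ lies outside $\mathrm{cl}_p(B\cup K)$, reset its price to zero and repeat this step.
3. Settle the edges of price $t$. The next threshold is the largest integer below $t$ of the form $x+i$, where $0\le i\le2k$ and $x$ is $0$, some $w(a)$, or some $p(f)-w(a)$ with $f$ settled. If it is zero, stop and record $p$.

Each run has at most $P$ phases, each with at most $m+1$ matroid intersections. The total time is therefore polynomial.

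Now let $(M,q)$ be extremal with $\mu^*\le k$, and take a signature determining $q$. Consider the thresholds that arise if each phase with threshold $t$ settles exactly $L_t(q)$. By Lemma 8, they include every positive value of $q$. Label each $e\in K$ by the phase with threshold $q(e)$, or by $0$ if $q(e)=0$. We show by induction that this run does settle exactly these sets.

At the start of a phase, the settled edges are $S_{t+1}(q)$, with the correct prices, and $L_t(q)\subseteq L_t(p)$. While this inclusion holds, $p$ and $\max\{p,q\}$ have the same levels from $t$ upward. So the part of $B$ on level $t$ extends to a best selection for $\max\{p,q\}$. By Lemma 7, every edge that is reset has $q(e)<t$, and the inclusion persists.

At the end of the phase, let $p'$ equal $p$ on $S_t(p)$, equal $q$ on $K$, and be zero elsewhere. The labels make this definition consistent. The vector $p'$ is supported: above level $t$ it agrees with $q$, level $t$ is spanned by the stopping rule, and its lower positive levels lie in $K$. Hence $p'\le q$, which gives $L_t(p)=L_t(q)$. The run therefore records $q$. □

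We can now state the main result.

**Theorem 10.** *Fix an integer $k\ge0$, and let $\mathcal M$ be an arbitrary matroid given by an independence oracle.*

1. *The $k$-margin problem can be solved in time polynomial in $m$ and $\omega$.*
2. *For instances with last resorts, it can be solved in time polynomial in $m$ and $\log\omega$.*
3. *For standard instances, it can be solved in time $(6m+1)^k$ times a polynomial in the input size that does not depend on $k$. Given integer edge costs, the output can be chosen to have minimum cost among all matchings of margin $\mu^*$.*

*Proof.* Suppose that a signature of size at most $h$ determines $q$. Consider the run of Step 1 for this signature in which $\kappa$ is the restriction of $q$ to $K$. Lemma 7 maintains $p\ge q$. Prices on $K$ never change, and the final vector $p$ is supported, so $p\le q$. Thus $q\in\mathcal P$.

By Lemma 3, every gap considered in Step 3 is at least $\mu^*$. If $\mu^*\le k$, Theorem 2 shows that the smallest one equals $\mu^*$, and the corresponding matching has margin $\mu^*$. So `Margin` is correct.

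Step 1 has at most $\bigl(2m((n+1)\omega+1)+1\bigr)^h$ runs, each with at most $u(E)$ decreases. Step 2 solves one weighted matroid intersection problem per run. This proves statement 1. Replacing Step 1 by Lemma 9 proves statement 2.

For a standard instance, there are at most $(6m+1)^k$ runs, each with at most $2m$ decreases. If $\mu^*\le k$, then by Theorem 2(2) the matchings of margin $\mu^*$ are exactly those with $\mathrm{gap}(M,p)=\mu^*$ for some $p\in\mathcal P$. Breaking ties by cost in Steps 2 and 3 completes the proof of statement 3. □

## 5 Lower bound

The Strong Exponential Time Hypothesis [5] states that for every $\delta>0$ there is $d$ such that $d$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$. Parameterized hardness of the margin problem was proved in [10] for assignments with ties. The following theorem shows that the exponent in Theorem 10(3) is nearly optimal already for the strict preferences of [7].

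**Theorem 11.** *Assume the Strong Exponential Time Hypothesis. For every integer $k\ge2$ and every $\varepsilon>0$, the $k$-margin problem cannot be solved in time $O(m^{k-\varepsilon})$. This holds even with unit weights, posts of capacity one, and strict lists of two posts followed by a last resort.*

*Proof.* Take a set cover instance in which every set is nonempty and every element is in some set. Let $\tau$ be the minimum size of a cover. Create a post $p_S$ for each set $S$ and a post $p_x$ for each element $x$. For each pair $(S,x)$ with $x\in S$, create three applicants with the list $p_S\succ p_x\succ$ last resort. We show that $\mu^*=\tau$.

Let $\mathcal C$ be a cover. Give each $p_x$ to the first applicant of a pair $(S,x)$ with $S\in\mathcal C$. Give each $p_S$ to the second applicant of some pair $(S,x)$. All other applicants take their last resorts. Call this matching $M$.

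Let $q$ be $2$ on the edges to $p_S$ for $S\in\mathcal C$, be $0$ on the last resorts, and be $1$ elsewhere. Then $R(q)=q(M)$. Moreover, $\lambda_q(M(a))=1$ if $a$ holds some $p_S$ with $S\in\mathcal C$, and $\lambda_q(M(a))=0$ otherwise. Lemma 3 gives $\mu(M)\le|\mathcal C|$.

Conversely, let $M$ be any matching. Let $\mathcal C$ consist of the sets $S$ for which an applicant of some pair $(S,x)$ holds $p_x$. Let $V$ consist of the elements $x$ for which $p_x$ is vacant. Then $|\mathcal C|+|V|\ge\tau$. Every pair has an applicant at her last resort. We change $M$ as follows.

- For each $x\in V$, move such an applicant of some pair $(S,x)$ to $p_x$.
- For each $S\in\mathcal C$, choose an applicant of a pair $(S,x)$ holding $p_x$, and move her to $p_S$. Send the previous holder of $p_S$, if any, to her last resort. Move an applicant of $(S,x)$ who has her last resort in $M$ to $p_x$.

These changes involve disjoint sets of applicants and posts, and each gains at least one vote in total. Hence $\mu(M)\ge\tau$.

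We finish with the splitting argument of Pătraşcu and Williams [13]. Divide the $\nu$ variables of a $d$-SAT formula without empty clauses into $k$ groups of size at most $\lceil\nu/k\rceil$. The elements are the groups and the clauses. For each truth assignment to a group, form the set consisting of that group and the clauses that the assignment satisfies. A cover of size at most $k$ exists exactly when the formula is satisfiable.

The resulting instance has $m\le2^{\nu/k}\nu^{O(1)}$ edges and can be built within such a time bound. An $O(m^{k-\varepsilon})$ algorithm would therefore solve $d$-SAT, for every $d$, in time $(2^{\nu/2}+2^{(1-\varepsilon/k)\nu})\nu^{O(1)}$. This contradicts the hypothesis. □
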